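# An Exponential Monotone Formula Lower Bound for the Capacity Inverse Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a network and a feasible flow, the *capacity inverse minimum cost flow problem* asks for a smallest change of the capacities that makes this flow optimal. Its solutions correspond to arc sets that meet every negative cycle of the residual graph. We ask whether these sets have a short description.

We construct series-parallel networks with $m$ arcs, capacities 1 and 2, and costs of $O(m^{2/3})$ bits on which every monotone Boolean formula for the Chebyshev-optimal solutions has size $2^{\Omega(m^{1/6})}$. Quasi-polynomial size suffices when the costs are polynomially bounded. The lower bound extends to formulations built from knapsack covering constraints by intersection and disjunction. It also excludes small feedback arc set models with repeated arcs. It does not cover arbitrary extended formulations. As a by-product we obtain a monotone function in $\mathrm{AC}^0$ on $n$ variables whose monotone depth is $\Omega(n^{1/6})$.

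**Keywords:** inverse problems, network flows, polyhedral descriptions, monotone formulas

## 1 Introduction

In inverse optimization a solution is prescribed, and the data are adjusted as little as possible until it becomes optimal. For minimum cost flows, adjusting the costs leads to a linear program, as shown by Ahuja and Orlin [2]. Güler and Hamacher [9] introduced the version in which the capacities are adjusted, abbreviated IMCF.

They proved that IMCF is $\mathcal{APX}$-hard under the rectilinear norm by a reduction from the feedback arc set problem (FAS). Together with a recent preprint [12], this reduction excludes every constant approximation ratio unless $\mathcal P=\mathcal{NP}$. For the Chebyshev norm they gave a polynomial greedy algorithm. To find a Chebyshev-optimal solution with fewest arcs, they adapted a FAS heuristic and solved a set covering model with one row per negative cycle. They named a better polyhedral description as a goal for future work.

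There is a general method for compressing such set covering models. Take a monotone Boolean formula for the solutions, read AND as intersection, and read OR as the convex hull of the union. The resulting polytope satisfies all covering inequalities and has an extended formulation not much larger than the formula; see Balas [4] and Fiorini, Huynh and Weltge [8].

The method yields quasi-polynomial size when the costs are polynomially bounded (Proposition 1). It also handles the simplest instances with large costs, namely chains of parallel arc pairs, where feasibility is one knapsack constraint. Beimel and Weinreb [6] showed that a knapsack constraint has a quasi-polynomial monotone formula whatever its coefficients are. Bazzi et al. [5] used this to obtain small relaxations of the minimum knapsack problem.

Our goal is to show that this approach cannot be carried over to IMCF. It already needs size $2^{\Omega(m^{1/6})}$ on series-parallel networks, where feasibility says that a sum of minima of binary numbers reaches a threshold. The best earlier bound known to us for the negative cycle condition is $m^{\Omega(\log m)}$, on general networks. It follows from the connectivity bound of Karchmer and Wigderson [10].

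The result also improves a separation in circuit complexity. Ajtai and Gurevich [3] showed that a monotone function in $\mathrm{AC}^0$ need not have small monotone circuits of constant depth. Cavalar and Oliveira [7] found, for each fixed $k$, such a function of monotone depth $\Omega(\log^k n)$. This is the strongest earlier bound we know, and our function requires depth $\Omega(n^{1/6})$.

The closest work in technique is that of de Rezende et al. [14]. They separated monotone real formulas from monotone Boolean formulas, with a larger exponent than ours, using a function derived from pebbling. From their paper and from Loff and Mukhopadhyay [11] we take the idea of exploiting the hardness of deterministic equality testing. Maintaining a large set of pointer values while following a protocol goes back to Raz and McKenzie [13]. We use none of their lifting theorems.

Section 2 fixes the terminology and treats small costs. Section 3 constructs the networks, and Section 4 proves the lower bound. Section 5 derives its consequences, and the last section lists open questions.

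## 2 Problem Definition

Let $G=(N,A)$ have costs $c\ge 0$, capacities $u$ and a feasible flow $\hat x$. The flow is optimal if and only if its residual graph has no negative cycle [1]. As observed in [9], the only useful change is to *delete* a forward residual arc $e$ by lowering $u_e$ to $\hat x_e$. A set of deleted arcs is a *solution* if no negative cycle remains.

Let $E$ be the set of arcs whose slack $u_e-\hat x_e$ is positive and at most the Chebyshev optimum. For $y\in\{0,1\}^E$ put $f(y)=1$ if $\{e:y_e=1\}$ is a solution, and $f(y)=0$ otherwise. The monotone function $f$ describes the Chebyshev-optimal solutions, and the bicriteria problem of [9] is

$$\min\Big\{\sum_{e\in E}y_e:\ f(y)=1\Big\}. \tag{1}$$

Since $f$ is a restriction of the function describing all solutions, our lower bounds apply to the rectilinear problem as well.

A *monotone circuit* consists of AND and OR gates with two inputs each. We write $\operatorname{depth}(f)$ for the least depth of a monotone circuit for $f$. Unfolding a circuit of depth $h$ gives a formula with at most $2^h$ leaves. Logarithms are binary. We use three known results.

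- **Balancing** [16]. A monotone formula with $S$ leaves is equivalent to one of depth $O(\log S)$.
- **Knapsack constraints** [6]. A function $[\sum_e w_ey_e\ge\theta]$ of $n$ Boolean variables with $w\ge0$ has monotone depth $O(\log^2 n)$.
- **Communication game** [10]. Alice holds $y^0\in f^{-1}(0)$ and Bob holds $y^1\in f^{-1}(1)$. There is a deterministic protocol with at most $\operatorname{depth}(f)$ bits that finds an index $e$ with $y^0_e=0$ and $y^1_e=1$.

A *cycle model* of $f$ is a digraph with integer arc costs in which some arcs carry labels from $E$, possibly with repetitions. We require that $f(y)=1$ exactly when removing all arcs with a label in $\{e:y_e=1\}$ leaves no negative cycle. For integer $c$, the residual graph is such a model. A model with all costs $-1$ is a FAS instance with repeated arcs.

**Proposition 1.** *If $f$ has a cycle model with $h\ge2$ arcs and costs of absolute value at most $C\ge1$, then $\operatorname{depth}(f)=O(\log h\cdot\log(hC))$.*

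**Proof:** We use Savitch's doubling argument [15]. Discard isolated nodes. Let $W_r(i,j,z)$ say that some walk from $i$ to $j$ with at most $2^r$ remaining arcs has cost $z$, where $|z|\le 2^rC$. Each $W_0$ is a disjunction of constants and at most $h$ negated variables. Moreover,

$$W_{r+1}(i,j,z)=\bigvee_{k,z'}\ W_r(i,k,z')\wedge W_r(k,j,z-z').$$

A negative cycle remains if and only if $W_{\lceil\log h\rceil}(i,i,z)$ holds for some $i$ and some $z<0$. Each round adds depth $O(\log(hC))$. De Morgan's laws now give a monotone circuit for $f$. □

In particular, polynomially bounded integer costs give formulas of size $m^{O(\log m)}$.

## 3 Construction of the Networks

Fix an integer $T\ge1$. Put $q=2048T$ and $[q]=\{1,\dots,q\}$.

**Construction:**

1. There are $B=(T+1)q$ *blocks* $v=(\ell,i)$, where $0\le\ell\le T$ is the *layer* and $i\in[q]$.

2. For every block $v=(\ell,i)$ with $\ell<T$ and all $k,j\in[q]$ there is an *ordinary digit* $(v,k,j)$. It belongs to two blocks: it is *outgoing* at $v$ and *incoming* at $(\ell+1,k)$. There are $M=Tq^3$ ordinary digits. One further digit $*$ belongs only to the block $v_0=(0,1)$. Let $\Delta(v)$ be the set of digits of $v$.

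3. List $*$ first. Then list the ordinary digits by increasing $(\ell,i,k)$ in lexicographic order, breaking ties by decreasing $j$. Give the digits the weights $\omega_d=1,2,4,\dots,2^M$ in this order, and put $L=2^{M+1}-1$.

4. Join the blocks in series from a source $s$ to a sink $t$. Each block $v$ consists of $q(q+1)$ parallel *branches* $\beta=(j,\sigma)\in[q]\times\mathbb Z_{q+1}$. Each branch is a series of arc pairs, one for every $d\in\Delta(v)$. A pair consists of a *cheap* arc of cost 0 and capacity 1, parallel to a *dear* arc of cost $\omega_d$ and capacity 2. All arcs point towards $t$.

5. Add an arc $(s,t)$ of cost $L$ and capacity 1. One unit has to be sent from $s$ to $t$, and $\hat x$ sends it along this arc.

The network is series-parallel, and parallel arcs can be avoided by subdividing the dear arcs. It has $m=2q(q+1)(2M+1)+1=\Theta(T^6)$ arcs, and its costs have $O(T^4)=O(m^{2/3})$ bits. We need two properties of the weights.

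- **(W1)** An outgoing digit of a block is heavier than all incoming digits of that block and than $*$.
- **(W2)** The digit $(v,k,j)$ is heavier than $(v,k,j')$ whenever $j<j'$.

**Lemma 2.** *The Chebyshev optimum is 1, and $E$ is the set of cheap arcs. Moreover, $f(y)=1$ if and only if*

$$\sum_v\ \min_\beta\ \sum_{d\in\Delta(v)}\omega_d\,y_{v,\beta,d}\ \ge\ L. \tag{2}$$

**Proof:** Every residual cycle consists of the reverse arc $(t,s)$, of cost $-L$, and an $s$-$t$ path through the blocks. If only cheap arcs are deleted, the left side of (2) is the least cost of such a path. It equals 0 when nothing is deleted and $2L-1$ when all cheap arcs are deleted. Hence the Chebyshev optimum is 1, and the other claims follow. □

Next we define a family of negative cycles and a family of solutions. For a vector $a\in\{0,1\}^M$ indexed by the ordinary digits, put $a^v_d=a_d$ if $d$ is outgoing at $v$, and $a^v_d=1-a_d$ if $d$ is incoming at $v$. Define the *checksum*

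$$\sigma_v(a,j)=\sum_{k\in[q]}k\,a_{(v,k,j)}\pmod{q+1},$$

with $\sigma_v(a,j)=0$ in the last layer.

**Alice's cycles.** Alice holds $a\in\{0,1\}^M$ and a *pointer vector* $\alpha\in[q]^B$. She sets $a^{v_0}_*=0$. In block $v$ her path takes the branch $(\alpha_v,\sigma_v(a,\alpha_v))$. At digit $d$ it uses the cheap arc if $a^v_d=0$, and the dear arc otherwise.

**Bob's solutions.** Bob holds $b\in\{0,1\}^M$ and sets $b^{v_0}_*=1$. For each branch $\beta=(j,\sigma)$ of each block $v$ he forms a vector $b^{v,\beta}$ on $\Delta(v)$. Let $k\in\{0,\dots,q\}$ be the residue of $\sigma-\sigma_v(b,j)$.

- Suppose that $v$ is not in the last layer, $k\ne0$, and $b_p=0$ for $p=(v,k,j)$. Then the branch is *raised at $p$*: the vector $b^{v,\beta}$ equals $b^v$ on the digits heavier than $p$, equals 1 at $p$, and equals 0 on the lighter digits.
- In all other cases $b^{v,\beta}=b^v$.

Bob deletes the cheap arc $(v,\beta,d)$ if and only if $b^{v,\beta}_d=1$.

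**Lemma 3.** *Alice's path closes a negative cycle, and Bob's arcs form a solution.*

**Proof:** Each ordinary digit has value 1 in exactly one of its two blocks. Hence Alice's path costs $L-1$, whereas $\sum_v\sum_d\omega_db^v_d=L$. Raising a branch increases the number it represents, because $\omega_p$ exceeds the sum of all lighter weights. Thus Bob's deletions satisfy (2). □

A *hit* is a cheap arc that lies on Alice's path and is deleted by Bob. Let $y^0$ delete all cheap arcs off Alice's path, and let $y^1$ describe Bob's solution. By Lemma 3 and the communication game, the players can find a hit with $\operatorname{depth}(f)$ bits.

## 4 Lower Bound on the Monotone Depth

We confine all hits to one block and move this block forward by one layer for each bit sent. The players' vectors will agree on almost all digits.

A *trail of length $r$* consists of blocks $v_0,v_1,\dots,v_r$, where $v_\ell=(\ell,k_\ell)$, and positions $j_0,\dots,j_{r-1}\in[q]$. Its *pivots* are the digits $p_\ell=(v_\ell,k_{\ell+1},j_\ell)$ for $\ell<r$. Its *loose* digits are the digits $(v_\ell,k_{\ell+1},j)$ with $\ell<r$ and $j>j_\ell$.

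A pointer vector $\alpha$ *follows* the trail if $\alpha_{v_\ell}=j_\ell$ for all $\ell<r$. A vector $b$ is a *partner* of $a$ if $a_p=1$ and $b_p=0$ at every pivot $p$, and $a$ and $b$ agree on all ordinary digits that are neither pivots nor loose.

**Lemma 4.** *If $\alpha$ follows a trail of length $r$ and $b$ is a partner of $a$, then every hit lies in block $v_r$.*

**Proof:** Let $v$ be a block off the trail. It has no pivot or loose digit, and it does not contain $*$. Hence $a^v=b^v$ and the checksums agree. Alice's branch is therefore not raised, and $v$ contains no hit.

Now let $v=v_\ell$ with $\ell<r$. Among the digits $(v,k,j_\ell)$, $k\in[q]$, the two vectors differ only at $p_\ell$, where $a$ is 1 and $b$ is 0. The checksums differ by $k_{\ell+1}$, so Alice's branch is raised at $p_\ell$. By (W1) and (W2), every heavier digit of $v$ is outgoing and is neither a pivot nor loose. Thus Bob's vector for this branch equals $a^v$ on $p_\ell$ and on all heavier digits. On the lighter digits he deletes nothing. Again there is no hit. □

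The next lemma supplies new partners. Let $V\subseteq\{0,1\}^M$ and $a\in V$. Call the digit $(v,k,j)$ *free for $a$ in $V$* if some $\tilde a\in V$ differs from $a$ at this digit and agrees with $a$ outside $\{(v,k,j'):j'\ge j\}$.

**Lemma 5.** *Fix $v$ and $k$. At most $2^{M-z}$ vectors of $V$ have $z$ or more non-free digits among $(v,k,1),\dots,(v,k,q)$.*

**Proof:** This is Kraft's inequality. Fix the other $M-q$ digits, and arrange the remaining strings of $V$ in a binary prefix tree. Descend from the root, tossing a fair coin whenever there are two children. A string with at least $z$ non-free digits is reached with probability at least $2^{-(q-z)}$. Hence there are at most $2^{q-z}$ such strings. Summing over the $2^{M-q}$ choices of the other digits proves the claim. □

Fix a deterministic protocol that finds a hit. The inputs reaching a node of its tree form a rectangle $X\times Y$, where $X$ consists of pairs $(a,\alpha)$ and $Y$ of vectors $b$. Call a distribution on $[q]$ *nearly uniform* if its total variation distance from the uniform distribution is at most $1/8$.

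A node is *$r$-open* if there are a trail of length $r$, a set $V\subseteq\{0,1\}^M$, and sets $P_a$ of pointer vectors such that the following hold for every $a\in V$.

- **(a)** The vector $a$ has a partner in $Y$. Every $\alpha\in P_a$ follows the trail and satisfies $(a,\alpha)\in X$.
- **(b)** We have $|V|\ge2^{M-9r}$ and $|P_a|\ge q^{B-r}/8^r$.
- **(c)** For uniformly random $\alpha\in P_a$, the coordinate $\alpha_{v_r}$ is nearly uniform.

**Lemma 6.** *An $r$-open node is not a leaf. If $r<T$, it has an $(r+1)$-open child.*

**Proof:** At a leaf, a single arc is a hit for all inputs in $X\times Y$. By (a) and Lemma 4, this arc lies in $v_r$. Its branch determines $\alpha_{v_r}$, which contradicts (c).

Now let $r<T$ and write $v=v_r$. We proceed in four steps.

*Step 1: choosing the child.* If Bob speaks, assign to each $a\in V$ a child that contains one of its partners, and put $P'_a=P_a$. If Alice speaks, assign to $a$ a child that contains $(a,\alpha)$ for at least half of the $\alpha\in P_a$, and let $P'_a$ consist of these $\alpha$.

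Move to a child that is assigned to at least half of $V$, and let $V'$ be the set of vectors assigned to it. Property (a) holds there for $V'$ and the sets $P'_a$. Furthermore,

$$|V'|\ge|V|/2,\qquad |P'_a|\ge|P_a|/2 .$$

*Step 2: finding usable digits.* Freeness refers to $V'$ from now on. Call $a\in V'$ *exceptional* if one of the following occurs.

- For some $k$, at least $q/64$ of the digits $(v,k,j)$, $j\in[q]$, are non-free for $a$.
- For some $j$, fewer than $q/4$ of the digits $(v,k,j)$, $k\in[q]$, have value 1 in $a$.

By Lemma 5 and Hoeffding's inequality, the number of exceptional vectors is at most

$$q\,2^{M-q/64}+q\,e^{-q/8}\,2^M\ \le\ 2q\,2^{M-32T}\ \le\ 2^{M-20T}\ \le\ |V'|/2 .$$

Here we used $2q=2^{12}T\le2^{12T}$ and $|V'|\ge 2^{M-9r-1}$. The set $V''$ of the remaining vectors satisfies $|V''|\ge|V|/4$.

Call $(v,k,j)$ *usable* for $a\in V''$ if it is free and has value 1 in $a$. Fewer than $q^2/64$ outgoing digits of $v$ are non-free for $a$. So fewer than $q/8$ positions $j$ have $q/8$ or more non-free digits. Every other position has at least $q/4-q/8=q/8$ usable digits.

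*Step 3: fixing the pointer.* For $a\in V''$ put $P_{a,j}=\{\alpha\in P'_a:\alpha_v=j\}$. Call $j$ *popular* if $|P_{a,j}|\ge|P_a|/(8q)$. The popular positions account for at least $(1/2-1/8)|P_a|$ pointer vectors. By (c), their number is at least $(3/8-1/8)q=q/4$.

Let $j$ be popular. Then

$$|P_{a,j}|\ \ge\ q^{B-r-1}/8^{r+1}. \tag{3}$$

Draw $\alpha$ uniformly from $P_{a,j}$. Its coordinates at $v_0,\dots,v_r$ are constant, and each of the other $B-r-1$ coordinates has entropy at most $\log q$. By (3) and the subadditivity of the entropy $H$,

$$\sum_{k\in[q]}\big(\log q-H(\alpha_{(r+1,k)})\big)\ \le\ 3(r+1)\ \le\ 3T .$$

By Pinsker's inequality, a coordinate that is not nearly uniform contributes more than $1/32$ to this sum. Thus fewer than $96T<q/16$ indices $k$ have this defect.

*Step 4: extending the trail.* Call $(j,k)$ *good* for $a\in V''$ if $j$ is popular, $(v,k,j)$ is usable, and $\alpha_{(r+1,k)}$ is nearly uniform on $P_{a,j}$. By Steps 2 and 3, each $a\in V''$ has at least

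$$\Big(\frac q4-\frac q8\Big)\Big(\frac q8-\frac q{16}\Big)=\frac{q^2}{128}$$

good pairs. Hence one pair $(j,k)$ is good for all vectors of a set $V^+\subseteq V''$ with $|V^+|\ge|V''|/128\ge2^{-9}|V|$.

Extend the trail by $j_r=j$ and $v_{r+1}=(r+1,k)$. Take $V^+$ as the new set of vectors and the $P_{a,j}$ as the new sets of pointer vectors. Properties (b) and (c) hold, as does the part of (a) concerning pointers. It remains to find partners.

Let $a\in V^+$. The new pivot $p_r=(v,k,j)$ is usable for $a$. So $a_{p_r}=1$, and some $\tilde a\in V'$ with $\tilde a_{p_r}=0$ differs from $a$ only at $p_r$ and at new loose digits. By Step 1, $\tilde a$ has a partner $b$ for the old trail in the chosen child. This $b$ differs from $\tilde a$ only at old pivots and old loose digits. In particular, $b_{p_r}=0$. At the old pivots $a$ is 1 and $b$ is 0. Therefore $b$ is a partner of $a$ for the extended trail. □

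**Theorem 7.** *For the series-parallel networks of Section 3, $\operatorname{depth}(f)>T=\Omega(m^{1/6})$. Every monotone formula for their Chebyshev-optimal solutions has size $2^{\Omega(m^{1/6})}$.*

**Proof:** The root of any protocol is 0-open: take all vectors $a$, all pointer vectors, and $a$ itself as the partner of $a$. By Lemma 6, some node at depth $T$ is $T$-open and hence is not a leaf. Finding a hit thus requires more than $T$ bits, which proves the depth bound. The size bound follows by balancing. □

## 5 Consequences of the Lower Bound

We begin with polyhedral descriptions of (1). An *atom* is a polytope $\{y\in[0,1]^E:w^\top y\ge\theta\}$ with $w\ge0$, or the integer hull of such a polytope. A *disjunctive covering formulation* is an expression formed from atoms by intersections and convex hulls of unions. Its *size* is the number of occurrences of atoms.

This class contains the relaxation of the set covering model of [9] and the polytopes obtained from monotone formulas in Section 1. It also allows arbitrarily many cuts from each knapsack constraint at the price of one atom.

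**Corollary 8.** *On the networks of Section 3, let a disjunctive covering formulation contain all Chebyshev-optimal solutions and have a finite integrality gap over all nonnegative objectives. Then its size is $2^{\Omega(m^{1/6})}$.*

**Proof:** Suppose the formulation contains a 0/1 point $y^0$ with $f(y^0)=0$. The objective $\sum_{e:\,y^0_e=0}y_e$ vanishes at $y^0$. By monotonicity it is at least 1 on every solution, so the gap is infinite. Hence the 0/1 points of the formulation are exactly the solutions.

A vertex of the cube lies in the convex hull of two subsets of the cube only if it lies in one of them. A formulation of size $S$ therefore expresses $f$ as a monotone formula whose $S$ leaves are knapsack constraints. Balancing it and substituting the circuits of [6] gives $\operatorname{depth}(f)=O(\log S+\log^2m)$. Now apply Theorem 7. □

The reduction in [9] turns directed cycles into negative cycles. The next result shows that the converse translation is expensive, even if arcs may be repeated.

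**Corollary 9.** *Every cycle model for a network of Section 3, with $h$ arcs and costs of absolute value at most $C\ge1$, satisfies*

$$\log h\cdot\log(hC)=\Omega(m^{1/6}).$$

*In particular, a FAS model has $2^{\Omega(m^{1/12})}$ arcs, and a model of polynomial size needs costs with $\Omega(m^{1/6}/\log m)$ bits.*

**Proof:** Combine Proposition 1 with Theorem 7. □

Once negations are allowed, the function $f$ becomes easy. Recall that $\mathrm{AC}^0$ consists of the functions with circuits of polynomial size and constant depth over NOT gates and AND and OR gates of unbounded fan-in.

**Corollary 10.** *There is a family of monotone functions in $\mathrm{AC}^0$ that, for infinitely many numbers $n$ of variables, requires monotone depth $\Omega(n^{1/6})$ and monotone formula size $2^{\Omega(n^{1/6})}$.*

**Proof:** By Theorem 7 it suffices to evaluate (2) in $\mathrm{AC}^0$. The inner sums are binary numbers whose bits are input variables or zero. Comparing all pairs of branches yields the minimum of each block in constant depth.

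Every digit belongs to at most one block in the even layers and at most one block in the odd layers. Hence the minima of the even layers are added by merely placing their bits side by side, and likewise for the odd layers. It remains to add these two numbers and to compare the result with $L$. Both operations are in $\mathrm{AC}^0$. □

## 6 Conclusions and Future Work

We have shown that the Chebyshev-optimal solutions of IMCF can require monotone formulas of size $2^{\Omega(m^{1/6})}$ on series-parallel networks. This unconditional bound limits how far the set covering model can be compressed by disjunctions of covering constraints. It also limits how far IMCF can be translated back into FAS. By Proposition 1, large costs are essential for it.

The same obstacle appears on the dual side. Put the blocks in parallel and the branches of each block in series. Replace each branch by parallel arcs of capacities $\omega_d$, present when $y_{v,\beta,d}=1$. The left side of (2) is then the maximum flow value. So Theorem 7 also applies to the feasibility condition of capacitated network design on series-parallel networks.

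We have not tried to optimize the exponent $1/6$. Our proof also gives no lower bound for arbitrary extended formulations. It remains open whether some linear program of subexponential size contains all solutions and implies every negative cycle inequality exactly.
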